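\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}

\title{From Weak to Strong Tail Domination\\ by a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\def\Ex{{\mathbf E}}
\def\Pr{{\mathbf P}}
\def\ve{\varepsilon}
\def\conv{\mathrm{conv}}
\def\bX{{\mathbf X}}

\begin{document}

\maketitle

\begin{abstract}
Lata{\l}a proved that weak tail domination by a symmetric random vector $X$
implies domination of the tails of the norm, provided that tuples of
independent copies of $X$ are uniformly regular and their maximal norms
satisfy a Paley--Zygmund type bound. We give a short, self-contained proof
with better constants. It applies a union bound to a single copy of the
dominated vector and needs no comparison theorem for sums of independent
random variables. We also show that, for integrable $X$, the second
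assumption follows from the first.
\end{abstract}

{\bf Introduction.}
We return to the following problem, studied by Lata{\l}a \cite{La} in
connection with a question of Oleszkiewicz on Rademacher series.

{\bf Problem.} {\em Let $X$ and $Y$ be random vectors in a Banach space.
Assume that every linear functional of $Y$ has smaller tails than the same
functional of $X$. Under what conditions on $X$ is the tail of $\|Y\|$
bounded, up to constants, by the tail of $\|X\|$?}

The main result of \cite{La} says that two conditions on independent copies
of a symmetric vector $X$ suffice: regularity of their tuples, and a lower
bound for their maxima. The proof there symmetrizes $Y$, takes $n$
independent copies of it, and multiplies them by a Bernoulli variable.
A tail comparison theorem for sums of independent symmetric variables
(\cite{KW}, Theorem 3.2.1) transfers weak domination to these $n$-tuples.
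Tails are then integrated to compare expected norms, and this comparison is
converted back into one of tails. We know of no other proof in this
generality. Recently Bednorz and Martynek \cite{BM} answered Oleszkiewicz's
question and compared tails of norms when $X$ is a series in independent
symmetric variables with log-concave tails. Their argument rests on Zhao's
convex comparison theorem for log-concave laws and does not treat general
regular vectors.

We prove Lata{\l}a's theorem (Theorem \ref{main}) without any of the steps
just listed. The functionals which witness the regularity of an $n$-tuple
have $n$ coordinates, and each coordinate on its own gives a union bound for
the same event $\{\|Y\|>s\}$. When $s$ is a suitable multiple of the expected
norm of the tuple, these $n$ bounds add up to less than $1/2$. So the event
has probability less than $1/(2n)$.

Throughout, $F$ is a Banach space, $B_{F^*}$ is its dual unit ball, and
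logarithms are natural. Random vectors are, as usual, Borel and separably
valued. The space $l_\infty^n(F)$ is $F^n$ with the norm
$\max_{i\leq n}\|x_i\|$. Both definitions below come from \cite{La}.

\begin{dfn}
For $F$-valued random vectors $X,Y$, the relation $Y\prec_{\omega}X$
({\em weak tail domination}) means that
\[
\Pr(|x^*(Y)|\geq t)\leq\Pr(|x^*(X)|\geq t)
\quad\mbox{whenever } x^*\in F^*,\ t>0.
\]
\end{dfn}

\begin{dfn}
\label{regular}
Let $0<K<\infty$. An $F$-valued random vector $X$ is {\em $K$-regular} if
one can find $x_1^*,x_2^*,\ldots\in F^*$ with
\[
\Ex|x_k^*(X)|^{\log(k+2)}\leq (K\Ex\|X\|)^{\log(k+2)},\qquad k\geq1,
\]
such that for every $x^*\in B_{F^*}$ there are
$u_m^*\in\conv\{\pm x_k^*\colon k\geq1\}$ satisfying
$\Ex|u_m^*(X)-x^*(X)|^2\to0$ as $m\to\infty$.
\end{dfn}

We need one classical fact: if $\xi_1,\ldots,\xi_n$ are independent symmetric
scalar random variables and $q\geq1$, then
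\begin{equation}
\label{max}
\Ex\max_{i\leq n}|\xi_i|^q\leq\Ex\Big|\sum_{j\leq n}\xi_j\Big|^q.
\end{equation}
To see this, take independent random signs $\ve_j$, independent of the
$\xi_j$, and let $\Ex_\ve$ denote integration over the signs. For every $i$,
Jensen's inequality gives
$|\xi_i|^q=|\Ex_\ve\,\ve_i\sum_j\ve_j\xi_j|^q\leq\Ex_\ve|\sum_j\ve_j\xi_j|^q$.
Take the maximum over $i$ and integrate, noting that $(\ve_j\xi_j)_j$ has the
law of $(\xi_j)_j$.

\begin{prop}
\label{quantile}
Let $X_1,\ldots,X_n$ be independent copies of a symmetric random vector $X$.
Assume that $\bX=(X_1,\ldots,X_n)$ is $K$-regular in $l^n_\infty(F)$ and that
$M_n:=\Ex\max_{i\leq n}\|X_i\|<\infty$. If $Y\prec_\omega X$, then
\[
\Pr(\|Y\|>e^2KM_n)\leq\frac{\log(3/2)}{n}<\frac1{2n}.
\]
\end{prop}

\begin{proof}
Let $z_k^*=(x_{k,1}^*,\ldots,x_{k,n}^*)$, $k\geq1$, be the functionals that
Definition \ref{regular} provides for $\bX$, so that
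$z_k^*(\bX)=\sum_i x_{k,i}^*(X_i)$. We first check that for each $i\leq n$,
\begin{equation}
\label{coord}
\|Y\|\leq\sup_{k\geq1}|x_{k,i}^*(Y)|\quad\mbox{a.s.}
\end{equation}
Fix $x^*\in B_{F^*}$. The functional $(x_1,\ldots,x_n)\mapsto x^*(x_i)$ has
norm at most one, so it is approximated as in Definition \ref{regular} by
some $u_m^*=(u_{m,1}^*,\ldots,u_{m,n}^*)$ from
$\conv\{\pm z_k^*\colon k\geq1\}$. By weak domination and (\ref{max}) with
$q=2$,
\[
\Ex|(u_{m,i}^*-x^*)(Y)|^2\leq\Ex|(u_{m,i}^*-x^*)(X_i)|^2
\leq\Ex|u_m^*(\bX)-x^*(X_i)|^2\to0.
\]
Since $|u_{m,i}^*(Y)|\leq\sup_k|x_{k,i}^*(Y)|$, the same bound holds a.s.\
for $|x^*(Y)|$. Letting $x^*$ run over a countable set that norms the values
of $Y$ gives (\ref{coord}).

Now fix $s>e^2KM_n$ and put $p_{k,i}=\Pr(|x_{k,i}^*(X)|\geq s)$.
By (\ref{coord}), the union bound and weak domination,
\begin{equation}
\label{union}
\Pr(\|Y\|>s)\leq\sum_{k\geq1}p_{k,i}\qquad\mbox{for each } i\leq n.
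\end{equation}
On the other hand, independence, Markov's inequality and (\ref{max}) with
$q=\log(k+2)>1$ give
\[
1-\prod_{i\leq n}(1-p_{k,i})
=\Pr\Big(\max_{i\leq n}|x_{k,i}^*(X_i)|\geq s\Big)
\leq\frac{\Ex|z_k^*(\bX)|^q}{s^q}\leq e^{-2q}=\frac1{(k+2)^2}.
\]
Summing (\ref{union}) over $i$ and using $e^{-p}\geq1-p$, we obtain
\[
e^{-n\Pr(\|Y\|>s)}\geq\prod_{k\geq1}\prod_{i\leq n}(1-p_{k,i})
\geq\prod_{k\geq1}\frac{(k+1)(k+3)}{(k+2)^2}=\frac23.
\]
It remains to let $s$ decrease to $e^2KM_n$.
\end{proof}

\begin{thm}
\label{main}
Let $X$ be a symmetric random vector in $F$, with independent copies
$X_1,X_2,\ldots$, and let $K,\alpha,\beta\in(0,\infty)$. Assume that for
every $n\geq1$\\
i) $(X_1,\ldots,X_n)$ is $K$-regular in $l^n_\infty(F)$,\\
ii) $\Pr(\max_{i\leq n}\|X_i\|\geq\alpha M_n)\geq\beta$, where
$M_n=\Ex\max_{i\leq n}\|X_i\|$.\\
Then every random vector $Y\prec_\omega X$ satisfies
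\[
\Pr(\|Y\|\geq t)\leq\frac1\beta\,
\Pr\Big(\|X\|\geq\frac{\alpha t}{e^2K}\Big),\qquad t>0.
\]
\end{thm}

This contains Theorem 1 of \cite{La}, which has the same assumptions and the
constants $2/\beta$ and $80$ in place of $1/\beta$ and $e^2$. As in that
paper, we match the number of copies of $X$ to the probability being
estimated. Lata{\l}a traces this device to de la Pe\~na, Montgomery-Smith and
Szulga \cite{PMS} and credits Kwapie\'n with suggesting it. The use of
Markov's inequality with exponents $\log(k+2)$ is also taken from \cite{La},
and is familiar from Talagrand's convex hull description of bounded Gaussian
processes \cite{Ta1}. Our contribution is the coordinatewise use of the
functionals in (\ref{coord}) and (\ref{union}).

\begin{proof}
Condition ii) forces $M_n<\infty$. We may assume that
$p=\Pr(\|Y\|\geq t)>0$. Let $n=\lfloor1/p\rfloor$, so that
$1/(2n)<p\leq1/n$. Proposition \ref{quantile} shows that $t\leq e^2KM_n$.
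Hence, by ii),
\[
\beta\leq n\Pr(\|X\|\geq\alpha M_n)
\leq\frac1p\,\Pr\Big(\|X\|\geq\frac{\alpha t}{e^2K}\Big).\qedhere
\]
\end{proof}

\begin{rem}
Keep the assumptions i) and ii), but suppose only that
$\Pr(|x^*(Y)|\geq t)\leq C_1\Pr(|x^*(X)|\geq t/C_2)$ for all $x^*\in F^*$
and $t>0$, where $C_1\geq1$ and $C_2>0$ (cf.\ \cite{La}, Remark 2). Then
\[
\Pr(\|Y\|\geq t)\leq\frac{C_1}\beta\,
\Pr\Big(\|X\|\geq\frac{\alpha t}{e^2C_2K}\Big),\qquad t>0.
\]
\end{rem}

By scaling $Y$ we may take $C_2=1$. Then (\ref{coord}) is unchanged, while
the right side of (\ref{union}), and so the bound in Proposition
\ref{quantile}, is multiplied by $C_1$. In the proof of Theorem \ref{main}
take $n=\lfloor C_1/p\rfloor$.

\begin{rem}
\label{redundant}
If $\Ex\|X\|<\infty$ and i) holds with $K\geq1$, then ii) holds with
$\alpha=1/2$ and $\beta=(16K)^{-12}$.
\end{rem}

To prove this, put $Z=\max_{i\leq n}\|X_i\|$ and $M=\Ex Z$; the case $M=0$
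is trivial. With $z_k^*$ as above, let $S_k=|z_k^*(\bX)|$ and
$q_k=\log(k+2)$. Definition \ref{regular}, applied to a countable norming
set, gives $Z\leq\sup_kS_k$ a.s. Thus for $u\geq e^2$,
\begin{align*}
\Ex(Z-uKM)_+&\leq\sum_{k\geq1}\Ex S_k{\mathbf 1}_{\{S_k>uKM\}}
\leq KM\sum_{k\geq1}u^{1-q_k}\\
&\leq KMu^{1-\log3}\sum_{k\geq1}\frac9{(k+2)^2}\leq4KMu^{-1/11}.
\end{align*}
For $u=(16K)^{11}$ the last expression equals $M/4$. Integrating
\[
Z\leq M/2+uKM\,{\mathbf 1}_{\{Z\geq M/2\}}+(Z-uKM)_+
\]
now yields $\Pr(Z\geq M/2)\geq1/(4uK)\geq(16K)^{-12}$.

\medskip

Finally we recall two classes of vectors for which i) is known. The results
cited here play no part in the proofs above. Both classes consist of
integrable vectors and are closed under forming tuples of independent
copies, so by Remark \ref{redundant} it is enough to know that their members
are regular with a universal constant.

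\medskip

1. For centered Gaussian vectors this follows from the majorizing measure
theorem (\cite{Ta1}, Theorem 2.1.8), as noted in \cite{La}. Talagrand
\cite{Ta2} has stressed a related consequence: the event that a Gaussian
supremum is much larger than its mean is covered by half-spaces of small
total measure. Inequality (\ref{union}) comes from a cover of this kind.

\medskip

2. For a.s.\ convergent series $\sum_i\xi_iv_i$, where $v_i\in F$ and the
$\xi_i$ are independent, symmetric and have log-concave tails, regularity is
Proposition 3.3 of the preprint \cite{BM}. This class includes Rademacher
series. For it, a comparison of tails of norms is already given in
\cite{BM}, Corollary 2.4.

\end{document}
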